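# A Short Proof That Predictive Belief Propagation Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive belief propagation, due to Wang and Gordon, learns a latent-variable graphical model by solving regression problems on a junction tree. Its central guarantee is that every inferred conditional distribution of observable variables is statistically consistent. Guarantees of this kind are usually obtained by reparametrizing the hidden model or factorizing the joint table, and then applying matrix perturbation theory. In this paper we give a short proof that needs none of these tools. Each regression equation is a rule for substituting one random variable for another inside an expectation, and applying these rules from the root to the leaves turns the algorithm's output into the required probability. This works for every solution of the equations, so the learned operators do not have to converge. We also obtain a rate, show that none of our regularity conditions can be dropped, and carry the argument over to kernel embeddings.

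## 1 Introduction

Many latent-variable models can be learned without recovering their hidden parameters, by estimating operators that act on observable features (Hsu, Kakade, and Zhang 2009). Predictive belief propagation (PBP) (Wang and Gordon 2020) applies this idea to arbitrary junction trees. It fits one operator at each internal node by two-stage regression, and answers queries with an upward and a downward pass of messages. Its main theorem says that the answers converge to the true conditional probabilities.

There are two established routes to theorems of this type. One writes inference in terms of hidden-state tensors and changes basis until only observable quantities remain. The other factorizes the joint table across every edge and solves for compatible factors. Both must then control the estimation error of the resulting operators.

In this paper we use a more direct argument, based on **substitution**. We regard the upward message of a node as the coefficient vector of a scalar random variable. Inside an expectation, this variable can be replaced by the product of the variables of the node's children. After all replacements, only the indicator of the evidence is left.

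Our contributions are the following:

(1) We prove the consistency theorem in four short steps, using only linear algebra and elementary limit theorems (Section 4). The proof covers every junction tree, query and pattern of evidence, allows singular moment matrices, and gives a rate.

(2) We extend the argument to Hilbert space embeddings (Section 5).

(3) We make the theorem's regularity conditions explicit. The original description permits any instruments, any regression method and any sufficient features. Read that literally, the claim is false, and we give a counterexample for each condition (Section 6).

### Related Work

Wang and Gordon (2020) state the consistency result in their main text and prove it in their Appendix A.5. The copy available to us omits the appendices. We therefore take the algorithm and the claim from their Sections 1–4, and cannot compare proofs line by line.

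The closest arguments are the following. Parikh et al. (2012) embed clique potentials in tensors with repeated modes, insert pairs of inverse transformations, and re-express the result through observable marginals. Tang et al. (2022) factorize each unfolding of the joint table, fix a gauge, and bound the sampling error with Wedin's theorem. Their induction on subtrees is the nearest relative of our Step 2. Hefny, Downey, and Gordon (2015) introduce two-stage regression for dynamical systems and bound the error of the learned operator. In contrast, our proof uses no hidden-state tensors, factorizations or operator perturbation bounds.

Several ingredients are borrowed. Step 1 is the moment condition of Hefny et al., placed on a tree. Step 3 uses the view of downward messages as derivatives of a multilinear polynomial (Darwiche 2003). It is known in econometrics that all solutions of a moment equation can give the same target (Imbens, Kallus, and Mao 2021; Bennett et al. 2022). The comparison inequality in Step 4, and its use in Appendix A.2, are classical in Tikhonov regularization (Engl, Hanke, and Neubauer 1996; see also Babii and Florens 2017).

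## 2 Formulation of the Consistency Problem

Consider a graphical model with a junction tree rooted at a non-leaf node $r$. Each observable variable is assigned to exactly one leaf. We call a node *internal* if it is neither the root nor a leaf. For $v\ne r$, let $X_v$ be the tuple of observables assigned to leaves at or below $v$, and let $Y_v$ be the tuple of all other observables. As in the basic algorithm of Wang and Gordon, observables take finitely many values, except in Section 5.

**Input:** $N$ i.i.d. samples of the observables, an evidence event $\mathcal E$ that fixes the values of some observables, and an observable $Q$, assigned to a leaf $q$.

**Output:** estimates of $\mathbb P[\mathcal E]$ and of $\mathbb P[Q=\cdot\mid\mathcal E]$.

Consistency means that these estimates converge in probability to the true values, the second whenever $\mathbb P[\mathcal E]>0$.

We write $\widehat{\mathbb E}$ for the sample average and $\|h\|_N^2=\widehat{\mathbb E}\|h\|^2$. Matrix norms are Frobenius norms, $\dagger$ is the pseudoinverse, and $e_a$ is the indicator vector of a value $a$. A product $\bigotimes_c$ or $\prod_c$ runs over the children of the node under discussion.

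## 3 Predictive Belief Propagation as Substitution

### 3.1 Preliminaries

**Definition 1.** A sub-tuple $\alpha_v$ of $X_v$ is a **core group** if, for every real function $g$ of $Y_v$,
$$\mathbb E[g\mid\alpha_v]=0\ \text{ a.s.}\quad\Longrightarrow\quad \mathbb E[g\mid X_v]=0\ \text{ a.s.}$$

Wang and Gordon require $(X_v\setminus\alpha_v)\perp Y_v\mid\alpha_v$. This gives $\mathbb E[g\mid X_v]=\mathbb E[g\mid\alpha_v]$, so their core groups satisfy Definition 1. They also describe a core group as one whose posterior determines the posterior of $X_v$. That weaker property suffices too, if evidence may be any nonnegative weight on $Y_v$: apply it to the positive and negative parts of $g$, which have equal means and give the same posterior for $\alpha_v$.

**Features.** Each $v\ne r$ has a core group $\alpha_v$, with $\alpha_\ell=X_\ell$ at a leaf $\ell$, and a feature vector $\theta_v=\theta_v(\alpha_v)$. Let $\Phi_v$ be the matrix whose columns are the vectors $\theta_v(a)$. For a non-leaf $v$, put $\xi_v=\bigotimes_c\theta_c$.

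**Instruments.** Each internal $v$ also has a feature vector $\eta_v$ of some sub-tuple $\beta_v$ of $Y_v$. Let $Z_v$ be the space of real functions of $\eta_v$. A bar denotes coordinatewise $L^2$ projection onto $Z_v$, so that
$$\bar\theta_v=\mathbb E[\theta_v\mid\eta_v],\qquad \bar\xi_v=\mathbb E[\xi_v\mid\eta_v].$$
We use only that $Z_v$ is a linear space of functions of $Y_v$. Taking $Z_v$ to be the linear functions of $\eta_v$ therefore covers a linear first stage, even if it is misspecified.

### 3.2 The Learning and Inference Algorithms

**Learning.** At each internal $v$, the first stage uses any regression method to produce estimates $\hat\theta_v,\hat\xi_v$ of $\bar\theta_v,\bar\xi_v$. The second stage chooses
$$\widehat W_v\in\arg\min_W\ \|\hat\xi_v-W\hat\theta_v\|_N^2+\lambda_N\|W\|^2, \tag{1}$$
where $\lambda_N\ge0$. The root tensor is $\widehat{\mathcal T}=\widehat{\mathbb E}[\xi_r]$.

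**Inference.** Let $(\mathcal T,(W_v))$ be any list of parameters. For each leaf $\ell$, let $f_\ell$ be the indicator that $X_\ell$ agrees with the evidence, viewed as a vector indexed by the values of $X_\ell$. The upward messages from leaves and internal nodes are
$$u_\ell=(\Phi_\ell^\dagger)^\top f_\ell,\qquad u_v=W_v^\top\bigotimes_c u_c. \tag{2}$$
The downward message $d_c$ into a child $c$ of $v$ is the contraction of a tensor $M_v$ with the upward messages of the siblings of $c$. Here $M_r=\mathcal T$, and $M_v=W_vd_v$ for internal $v$. At the query leaf, the algorithm forms the entrywise product
$$b=(\Phi_q^\dagger d_q)\circ(\Phi_q^\top u_q). \tag{3}$$
The sum of the entries of $b$ estimates $\mathbb P[\mathcal E]$. Normalizing $b$ and marginalizing to $Q$ estimates $\mathbb P[Q=\cdot\mid\mathcal E]$.

### 3.3 The Central Idea of the Proof

The second stage estimates a solution of
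$$\bar\xi_v=W_v\bar\theta_v\quad\text{a.s.} \tag{4}$$
When a separator has fewer states than its core group, $\bar\theta_v$ lies in a proper subspace and (4) has many solutions. The upward messages can depend on which solution is chosen, and least squares is discontinuous at such singular problems.

We avoid both difficulties by never choosing. Call a parameter list **exact** if $\mathcal T=\mathbb E[\xi_r]$ and each $W_v$ solves (4). We show that every exact list gives the right answer, and that the learned list is close to some exact list.

## 4 Main Theorem

### 4.1 The Statement

We use three conditions.

**(A1) Features.** Each $\Phi_v$ has linearly independent columns.

**(A2) Instruments.** For each internal $v$ and each function $g$ of $Y_v$, some $z\in Z_v$ satisfies $\mathbb E[z\theta_v]=\mathbb E[g\theta_v]$.

**(A3) Regressions.** The errors $\|\hat\theta_v-\bar\theta_v\|_N$ and $\|\hat\xi_v-\bar\xi_v\|_N$ are $O_P(\varepsilon_N)$, and $\varepsilon_N,\lambda_N\to0$. In addition, either $\lambda_N>0$ and $\varepsilon_N^2=O(\lambda_N)$, or the $\widehat W_v$ are bounded in probability.

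**Theorem 1.** *Assume (A1)–(A3), and put $\delta_N=\varepsilon_N+\sqrt{\lambda_N}+N^{-1/2}$. For every query and all evidence, the vector (3) computed from the learned parameters satisfies*
$$b(a)=\mathbb P[X_q=a,\ \mathcal E]+O_P(\delta_N)\quad\text{for all }a.$$
*Hence the estimate of $\mathbb P[\mathcal E]$ is consistent, with error $O_P(\delta_N)$. The same holds for the estimate of $\mathbb P[Q=\cdot\mid\mathcal E]$ whenever $\mathbb P[\mathcal E]>0$.*

The conditions concern the user's choices, and every model admits choices that satisfy them.

- Indicator features satisfy (A1). So does any feature vector whose mean determines the distribution, once a constant coordinate is appended.
- Condition (A2) is the usual relevance condition for instruments, also assumed by Hefny et al. With indicator features, it says that the tables $\mathbb P[\alpha_v,\beta_v]$ and $\mathbb P[\alpha_v,Y_v]$ have equal rank. This is automatic for $\beta_v=Y_v$.
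- A first stage that averages within each value of $\eta_v$ has $\varepsilon_N=N^{-1/2}$. Then $\lambda_N=1/N$ satisfies (A3) and gives error $O_P(N^{-1/2})$. Appendix A.1 verifies (A3) for unregularized least squares in the two standard settings.

### 4.2 The Proof

**Step 1. The Substitution Rule:** Fix an internal node and drop its subscript. We show that (4) has a solution, and that every solution $W$ satisfies
$$\mathbb E[g\xi]=W\,\mathbb E[g\theta]\quad\text{for all functions } g \text{ of } Y. \tag{5}$$

Suppose that $\mathbb E[g\theta]=0$. Then $\mathbb E[g\mid\alpha]=0$ by (A1), so $\mathbb E[g\mid X]=0$ by Definition 1. Since $\xi$ is a function of $X$, we get $\mathbb E[g\xi]=0$. Thus $\mathbb E[g\theta]\mapsto\mathbb E[g\xi]$ is a well-defined linear map, and some matrix $W^*$ satisfies (5).

Equation (4) says that $\xi-W\theta$ is orthogonal to $Z$, that is, that (5) holds for $g\in Z$. So $W^*$ solves (4), and any solution agrees with $W^*$ on the vectors $\mathbb E[z\theta]$ with $z\in Z$. By (A2), these are all the vectors $\mathbb E[g\theta]$. This proves (5).

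**Step 2. From the Root to the Leaves:** Take an exact list, and let the $f_\ell$ in (2) be arbitrary real functions. Define the random variable $U_v=\langle u_v,\theta_v\rangle$, which is a function of $X_v$.

At a leaf, $U_\ell=f_\ell(X_\ell)$, because $\theta_\ell=\Phi_\ell e_{X_\ell}$ and $\Phi_\ell^\dagger\Phi_\ell=I$. At an internal node, (2) and (5) give
$$\mathbb E[gU_v]=\Big\langle\bigotimes_c u_c,\ W_v\,\mathbb E[g\theta_v]\Big\rangle=\mathbb E\Big[g\prod_c U_c\Big]$$
for every function $g$ of $Y_v$.

Now start at the root, where $\langle\mathcal T,\bigotimes_c u_c\rangle=\mathbb E[\prod_c U_c]$. While the product contains a factor $U_v$ with $v$ internal, replace that factor by the product over the children of $v$. The nodes in the product always have disjoint subtrees, so the other factors form a function of $Y_v$ and the expectation is unchanged. The process ends with one factor for each leaf:
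$$\Big\langle\mathcal T,\bigotimes_c u_c\Big\rangle=\mathbb E\Big[\prod_\ell f_\ell(X_\ell)\Big]. \tag{6}$$

**Step 3. Reading Off the Query:** For a child $c$ of $v$, the number $\langle d_c,u_c\rangle$ is $M_v$ contracted with the upward messages of all children of $v$. This equals $\langle d_v,u_v\rangle$ if $v$ is internal, and the left side of (6) if $v=r$. Hence $\langle d_q,u_q\rangle$ equals (6).

Let the $f_\ell$ be the evidence indicators. Since $\Phi_q^\top u_q=f_q$, we have $b(a)=f_q(a)\,(\Phi_q^\dagger d_q)(a)$. Now replace $f_q$ by $f_q(a)e_a$, which does not change $d_q$. Then $\langle d_q,u_q\rangle$ becomes $b(a)$, and the right side of (6) becomes $\mathbb P[X_q=a,\mathcal E]$. So every exact list gives $b(a)=\mathbb P[X_q=a,\mathcal E]$.

**Step 4. Passing to Finite Samples:** Fix an internal node again. Since $\bar\xi=W^*\bar\theta$, comparing $\widehat W$ with $W^*$ in (1) gives
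$$\|\hat\xi-\widehat W\hat\theta\|_N^2+\lambda_N\|\widehat W\|^2\le\lambda_N\|W^*\|^2+O_P(\varepsilon_N^2). \tag{7}$$
Thus $\widehat W=O_P(1)$ under either alternative in (A3). The triangle inequality then gives $\|\bar\xi-\widehat W\bar\theta\|_N=O_P(\delta_N)$.

Let $A$ and $B$ have columns $\bar\theta(y)$ and $\bar\xi(y)$, for $y$ in the finite support of $Y$, so that (4) reads $WA=B$. Each such $y$ has a positive limiting sample frequency, so $B-\widehat WA=O_P(\delta_N)$. Put
$$W'=\widehat W+(B-\widehat WA)A^\dagger .$$
Since $B=W^*A$ and $AA^\dagger A=A$, we have $W'A=B$. So $W'$ solves (4) and lies within $O_P(\delta_N)$ of $\widehat W$. Also, $\widehat{\mathcal T}=\mathbb E[\xi_r]+O_P(N^{-1/2})$ by Chebyshev's inequality.

The learned list is therefore bounded in probability and within $O_P(\delta_N)$ of an exact list. The vector $b$ is a fixed polynomial in the parameters, so it is Lipschitz on bounded sets, and Step 3 gives the claimed estimate. Summing entries, and dividing when $\mathbb P[\mathcal E]>0$, gives the remaining assertions. ∎

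## 5 Extending to Continuous Variables

Step 2 does not use finiteness. Let the observables take values in arbitrary measurable spaces, and let each $\theta_v$ be a bounded measurable map into a separable Hilbert space. Operators, including those in (1), now carry the Hilbert–Schmidt norm, and $Z_v$ is a closed subspace of $L^2(Y_v)$. At a leaf, take $\theta_\ell=k_\ell(X_\ell,\cdot)$ for a kernel $k_\ell$, and let $u_\ell=f_\ell$ be an element of its reproducing-kernel Hilbert space (RKHS).

**Theorem 2.** *Suppose that at each internal node some Hilbert–Schmidt operator satisfies (5) for all $g\in L^2(Y)$, and that the vectors $\mathbb E[z\theta]$ with $z\in Z$ are dense among the vectors $\mathbb E[g\theta]$. Suppose also that the first-stage errors are $O_P(\varepsilon_N)$, with $0<\lambda_N\to0$ and $\varepsilon_N^2=o(\lambda_N)$. Then the learned value $\langle\widehat{\mathcal T},\bigotimes_c u_c\rangle$ converges in probability to $\mathbb E[\prod_\ell f_\ell(X_\ell)]$, uniformly over $f_\ell$ in the unit balls of the leaf spaces.*

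The proof is in Appendix A.2. In infinite dimensions the existence of a Hilbert–Schmidt solution is an assumption, as it is for Hefny et al.

Ratios of these values give consistent posterior expectations when the query and the evidence weights are represented in the leaf spaces and the evidence has positive total weight. Evidence at a single point of a continuous variable must first be smoothed into such a weight. We make no claim about a particular smoothing rule.

## 6 Examples

We show that Theorem 1 fails if any one of its conditions is removed. The first two examples share a model. Let $H,I,J$ be independent fair bits, with $H$ latent, and observe the four-valued variables $X=(H,I)$ and $Y=(H,J)$. Use the junction tree
$$\{Y,H\}-\{H\}-\{H\}-\{H,X\},$$
rooted at its second node. With indicator features, the single internal node has $\theta=\xi=e_X$. For the query $X$ and the evidence $Y=y$, the algorithm computes $b=\widehat W\,\widehat{\mathbb E}[e_X\mathbf 1_{Y=y}]$.

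### 6.1 An Irrelevant Instrument

Take $\beta=\varnothing$ and $\eta=1$. Both first-stage regressions return the empirical distribution $\hat\mu$ of $X$. Ridge regression, or minimum-norm least squares, gives
$$\widehat W=\hat\mu\hat\mu^\top/(\|\hat\mu\|^2+\lambda_N).$$
The estimated posterior is $\hat\mu$, which tends to the uniform distribution on four values. The true posterior is supported on two. Only (A2) fails.

### 6.2 An Unstable Second Stage

Take $\eta=e_Y$, so that $\bar\theta=\bar\xi=(e_{(H,0)}+e_{(H,1)})/2$. Put $w=e_{(0,0)}-e_{(0,1)}$, and suppose the first stage returns the consistent estimates
$$\hat\theta=\bar\theta+N^{-2}(-1)^Jw,\qquad \hat\xi=\bar\theta+N^{-1}(-1)^Jw.$$
Let $\lambda_N=0$. Once all four values of $Y$ have occurred, least squares fits exactly, which forces $\widehat W\bar\theta=\bar\theta$ and $\widehat Ww=Nw$.

Let $p_i$ be the sample frequency of $\{X=(0,i),\,Y=(0,0)\}$. The estimate of $\mathbb P[X=(0,0)\mid Y=(0,0)]$ is
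$$\frac12+\frac{N(p_0-p_1)}{2(p_0+p_1)},$$
which diverges by the central limit theorem. Only the last requirement of (A3) fails.

### 6.3 A Sufficient Feature That Violates (A1)

Take a tree with no internal nodes, and let the query leaf hold one fair bit $Q$, with $\theta_q=Q$. The mean of this feature determines the distribution of $Q$. However, $\Phi_q=(0\ \ 1)$, so (3) gives $b(0)=0$ for every sample, even with no evidence.

## 7 Conclusion

We have derived the consistency of predictive belief propagation from a single substitution rule. Every solution of the population regression equations gives exact inference, and stable regression lands near such a solution. The latent model enters only through the core groups, so the same proof applies to any distribution of the observables on a tree equipped with core groups.

## Appendix

The proof of Theorem 1 does not depend on this appendix.

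### A.1 Least Squares without Regularization

**Proposition 3.** *Let $\lambda_N=0$, and let $\widehat W$ be the minimum-norm solution of (1) at an internal node. Then $\widehat W=O_P(1)$ in each of the following cases.*

*(i) The first-stage errors tend to zero in probability, and $\mathbb E[\bar\theta\bar\theta^\top]$ is nonsingular.*

*(ii) The features are $\theta=e_\alpha$ and $\eta=e_\beta$, the first stage averages within each value of $\beta$, and the table $\mathbb P[\alpha,\beta]$ has positive entries. Its rank may be arbitrary.*

*Proof.* In case (i), with probability tending to one,
$$\widehat W=\widehat{\mathbb E}[\hat\xi\hat\theta^\top]\,\widehat{\mathbb E}[\hat\theta\hat\theta^\top]^{-1},$$
and both factors converge in probability.

In case (ii), put $\Gamma=\mathbb E[\theta\eta^\top]$ and $\Lambda=\mathbb E[\xi\eta^\top]$, so that $\Lambda=W^*\Gamma$ by (5). Let hats denote sample versions, let $D$ be the diagonal matrix of sample frequencies of $\beta$, and put $K=\widehat\Gamma D^{-1/2}$. Once every value of $\beta$ has occurred, the objective in (1) is $\|\widehat\Lambda D^{-1/2}-WK\|^2$. Hence
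$$\widehat W=W^*KK^\dagger+(\widehat\Lambda-W^*\widehat\Gamma)D^{-1/2}K^\dagger .$$
The first term is bounded, and $(\widehat\Lambda-W^*\widehat\Gamma)D^{-1/2}=O_P(N^{-1/2})$. Let $k$ be the smaller dimension of $\Gamma$, and let $\sigma_k$ denote the $k$-th singular value. Since $\sigma_k(K)\ge\sigma_k(\widehat\Gamma)$, it suffices to show that $1/\sigma_k(\widehat\Gamma)=O_P(\sqrt N)$.

This is immediate if $\Gamma$ has rank $k$. Otherwise, choose orthonormal bases in which $\Gamma=\operatorname{diag}(S,0)$ with $S$ invertible. By the multinomial central limit theorem and positivity, $\sqrt N(\widehat\Gamma-\Gamma)$ converges in law to a Gaussian $G$ that is nondegenerate on the hyperplane of tables with sum zero. This hyperplane and $\Gamma$ together span all tables, and the lower right block of $\Gamma$ is zero. So the lower right block $G_{22}$ has a density, and has full rank almost surely.

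Block elimination, using matrices that tend to the identity in probability, turns $\widehat\Gamma$ into $\operatorname{diag}(\widehat S,C)$. Here $\widehat S\to S$ and $C=\widehat\Gamma_{22}+O_P(1/N)$, so $\sqrt N\,C$ converges in law to $G_{22}$. The bound on $1/\sigma_k(\widehat\Gamma)$ follows. ∎

### A.2 Proof of Theorem 2

At each internal node, let $W^*$ satisfy (5) and put $\Sigma=\mathbb E[\bar\theta\otimes\bar\theta]$. A vector $x$ is orthogonal to every $\mathbb E[z\theta]$ exactly when $\langle x,\bar\theta\rangle=0$ a.s., that is, when $x\in\ker\Sigma$. By the density assumption, every $\mathbb E[g\theta]$ lies in $(\ker\Sigma)^\perp$. We may therefore take $W^*$ to vanish on $\ker\Sigma$ without affecting (5). As in Step 1, $\bar\xi=W^*\bar\theta$.

Step 2 used only (5) and $U_\ell=f_\ell(X_\ell)$, so (6) holds for the list $(\mathbb E[\xi_r],(W_v^*))$. The left side of (6) is a bounded multilinear function of the root tensor, the operators and the $f_\ell$. The root tensor converges by the law of large numbers in Hilbert space. It remains to show that $R=\widehat W-W^*$ tends to zero in probability.

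Inequality (7) still holds. Because $\varepsilon_N^2=o(\lambda_N)$, it gives
$$\|\widehat W\|^2\le\|W^*\|^2+o_P(1),\qquad \|R\bar\theta\|_N=o_P(1).$$
With $\widehat\Sigma=\widehat{\mathbb E}[\bar\theta\otimes\bar\theta]$, the law of large numbers gives
$$\|R\Sigma^{1/2}\|^2\le\|R\bar\theta\|_N^2+\|R\|^2\,\|\widehat\Sigma-\Sigma\|=o_P(1).$$
Hence $\langle R,V\Sigma^{1/2}\rangle=o_P(1)$ for each Hilbert–Schmidt $V$. The operators $V\Sigma^{1/2}$ are dense among the Hilbert–Schmidt operators that vanish on $\ker\Sigma$, and $R=O_P(1)$. So $\langle R,W^*\rangle=o_P(1)$, and
$$\|R\|^2=\|\widehat W\|^2-\|W^*\|^2-2\langle R,W^*\rangle\le o_P(1).\qquad∎$$
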